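\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Scores Do Not Suffice for Efficient Tempering:\\
The Complexity of Temperature Sampling with Diffusion Models}
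\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temperature sampling asks for a sample from $p_0^\gamma$, given a diffusion model for $p_0$. We determine its query complexity up to constants in the exponent. In dimension $d$, for densities whose smoothness and spread are bounded by $\kappa\ge d^{100}$, the complexity is $\kappa^{\Theta(|\gamma-1|d)}$ once $|\gamma-1|d$ exceeds a constant. Polynomial cost is therefore possible exactly when $|\gamma-1|=O(1/d)$. The lower bound is unconditional and covers both sharpening and flattening. It allows adaptive, infinite-precision access to the likelihood, score and posterior covariance at every noise level. It persists when all denoising-posterior covariances are within an arbitrarily small fixed relative error of those of a known Gaussian. We also identify a geometric quantity that sets the cost. Among models with bounded normalized posterior covariance, the complexity is $\exp(\Theta(|\gamma-1|\Omega))$, where $\Omega$ bounds the spatial oscillation of the covariance trace, integrated over logarithmic noise. Importance resampling attains both rates. The lower bound extends to tempered noisy scores and guidance targets, and tempering an explicitly given model is NP-hard for every fixed $\gamma\ne1$.
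\end{abstract}

\section{Introduction}
\label{sec:intro}

A diffusion model turns sampling into a polynomial-cost task: given the scores of the noisy marginals of $p_0$, one can sample $p_0$ however multimodal it is \citep{chen2023}. It is natural to want the same for the tempered distribution
\begin{equation*}
q_\gamma(y)\propto p_0(y)^\gamma ,
\end{equation*}
which favors likely samples when $\gamma>1$ and diversity when $\gamma<1$. The clean score of $q_\gamma$ is $\gamma\nabla\log p_0$, but its noisy scores are not multiples of those of $p_0$. Many methods try to repair this mismatch, by rescaling in time \citep{xu2026}, shifting the noise level \citep{li2026}, adding MCMC steps \citep{du2023}, or reweighting particles \citep{skreta2025,akhound2025}.

\citet{goyal2026} describe the mismatch through the denoising posterior. Write $X_t=X_0+\sqrt t\,Z$, with density $p_t$ and score $s_t$, and let
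\begin{equation}
B_t(y)=I+t\nabla s_t(y)=t^{-1}\Cov(X_0\mid X_t=y).
\label{eq:B}
\end{equation}
They show that the derivative of the tempered noisy score at $\gamma=1$ is $B_ts_t$ plus a residual that vanishes for Gaussians. They expand finite temperature changes in posterior cumulants. Behind all of this work lies one question: can the missing correction be computed efficiently from the model, at least when the posterior geometry is nearly Gaussian?

We show that it cannot. Put $\delta=|\gamma-1|$, and let $\kappa$ be a sufficiently large polynomial bound on the smoothness and spread of $p_0$. Suppose that $B_t(y)$ is within a factor $1\pm\eps$ of its value for a known Gaussian, for all $t$ and $y$. Then sampling $q_\gamma$ requires
\begin{equation*}
\kappa^{\,c\,\eps^2\delta d}
\end{equation*}
queries in the worst case, even if each query returns $p_t(y)$, $s_t(y)$ and $B_t(y)$ exactly. Conversely, $\kappa^{C(1+\delta d)}$ score queries suffice with no assumption on $B_t$. Up to the constant in the exponent, no method improves on drawing samples from the model and reweighting them.

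Posterior covariance gives a finer description of the cost. Define
\begin{equation}
\Omega(p_0)=\int_0^\infty\Bigl(\sup_y\tr B_t(y)-\inf_y\tr B_t(y)\Bigr)\frac{\dd t}{t},
\label{eq:Omega}
\end{equation}
which is zero for every Gaussian. Among models with $B_t\preceq2I$ and $\Omega(p_0)\le\Omega$, the complexity is $\exp(\Theta(\delta\Omega))$. Covariance differences that are small in every direction and at every scale can thus add up to an exponential cost.

The main difficulty is the exactness of the oracle. It is well known that tempering can move almost all the mass into a rare region \citep{woodard2009}. But $p_t$ is analytic, so a rare region affects every exact answer. If a small Gaussian bump is added to a known density, one query reveals its center, however small its weight. Our rare region instead differs from its surroundings only in fine oscillations, whose frequencies vary with position. A rank argument shows that all linear combinations of the queries, with coefficients of any size, are nearly blind to these oscillations at a typical location.

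\section{Related Work}

Known intractability results for steering diffusion models concern an external measurement or reward and rest on complexity assumptions \citep{gupta2024,bruna2024,moitra2026}. The query lower bounds of \citet{xun2026}, \citet{chen2026} and \citet{wang2026} concern sampling $p_0$ itself. They are polynomial in $d$ and use inaccurate scores. To our knowledge, Theorem~\ref{thm:lower} is the first superpolynomial lower bound for tempering with exact scores at all noise levels. Our upper bounds analyze existing reweighting schemes. Appendix~\ref{app:related} gives further comparisons and the sources of the techniques we use.

\section{Tempering with an Exact Diffusion Oracle}
\label{sec:lower}

Fix $\Gamma\ge2$ and let $\gamma\in[1/\Gamma,\Gamma]$. Positive constants $c,C$ and implied constants depend only on $\Gamma$. For $\kappa\ge\max(d,2)$, a positive $C^2$ density on $\R^d$ is \emph{$\kappa$-regular} if
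\begin{equation*}
\sup_y\|\nabla^2\log p_0(y)\|\le\kappa,\qquad \E\, e^{|X_0|/\kappa}\le2 .
\end{equation*}
It has \emph{$\eps$-Gaussian geometry} relative to a matrix $I\preceq\Sigma\preceq\kappa I$ if
\begin{equation*}
(1-\eps)\,\Sigma(\Sigma+tI)^{-1}\preceq B_t(y)\preceq(1+\eps)\,\Sigma(\Sigma+tI)^{-1}
\qquad\text{for all }t>0,\ y\in\R^d .
\end{equation*}
The matrix $\Sigma(\Sigma+tI)^{-1}$ is the value of $B_t$ for $\mathcal N(0,\Sigma)$.

\subsection{The lower bound}

An \emph{exact query} at $(t,y)\in[0,\infty)\times\R^d$ returns $p_t(y)$, $\nabla p_t(y)$ and $\nabla^2p_t(y)$ as real numbers. Algorithms may be randomized and adaptive, and computation between queries is free. Any channel $a_tX_0+\sigma_tZ$ reduces to ours by rescaling.

\begin{theorem}[Exact-score lower bound]
\label{thm:lower}
Let $\eps\in(0,1]$, $\kappa\ge d^{100}$ and $\eps^2\delta d\ge C$. There is an explicit diagonal matrix $\Sigma$ with the following property. For every algorithm making at most $\kappa^{c\eps^2\delta d}$ exact queries, there is a $\kappa$-regular density $p_0$, with $\eps$-Gaussian geometry relative to $\Sigma$, on which the output law $\widehat q$ satisfies
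\begin{equation*}
\TV(\widehat q,q_\gamma)\ge0.99 .
\end{equation*}
\end{theorem}

The theorem applies to every combination of score rescaling, covariance correction, MCMC and particle methods that accesses the model through these queries. For fixed $\gamma\neq1$, the bound remains superpolynomial in $\kappa$ whenever $\eps\sqrt d\to\infty$. The proof occupies Appendices~\ref{app:hard}--\ref{app:lower}.

\subsection{The mechanism}

We write $y=(x,z)$, where $z$ has dimension $m\asymp\eps^2\delta d$ and large variance. The hard density is a Gaussian multiplied by about $d\log\kappa$ factors $1+\lambda(y)\cos(\cdot)$. They oscillate in $x$ at geometrically spaced frequencies, with amplitude $\lambda=O(\eps)$. At a given noise level, only the frequencies near that scale affect the posterior, so $B_t$ moves by $O(\eps)$.

The factors preserve mass locally, but their $\gamma$th powers do not. Together they change the tempered mass by a factor $\kappa^{\pm c\eps^2\delta d}$. For $\gamma>1$ we switch them on only near a hidden point $(0,u)$. For $\gamma<1$ we switch them off only there. In both cases $q_\gamma$ concentrates near that point.

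To hide $u$, we make each local frequency in $x$ an affine function of $z$. Consider a Gaussian wave packet with complex parameter $\alpha$, whose real part encodes position and whose imaginary part encodes frequency. A query responds to it like $\exp(a\,\alpha\cdot\alpha+\beta\cdot\alpha)$, where $a$ depends on the noise level. Along a subspace of dimension $m/2$, moving $u$ changes position and frequency by equal amounts, and the quadratic term cancels for all noise levels at once. On that subspace, the responses lie in a translation-invariant space of small dimension. Such a space can detect only a few separated packets.

What remains of the signal is tiny, and we mask it with a smooth random perturbation. This perturbation is part of $p_0$, so every oracle answer is exact.

\section{Posterior Covariance and the Cost of Tempering}
\label{sec:upper}

The matching algorithms use importance resampling. The link with $B_t$ is the following form of the change-of-variables formula.

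\begin{proposition}[Tempering along the probability flow]
\label{prop:flow}
Let $p_0$ be $\kappa$-regular with $B_t\preceq2I$ everywhere. Let $y_t$ solve $\dot y_t=-\frac12s_t(y_t)$ with $y_T=y$, and put $\Phi(y)=y_0$. Then $q_\gamma$ is the image under $\Phi$ of the density proportional to
\begin{equation}
p_T(y)\,p_0(\Phi(y))^{\gamma-1}
=p_T(y)^\gamma\exp\Bigl(-\frac{\gamma-1}{2}\int_0^T\bigl(\tr B_t(y_t)-d\bigr)\frac{\dd t}{t}\Bigr).
\label{eq:flow}
\end{equation}
\end{proposition}

\begin{proof}
The scores are uniformly Lipschitz by \eqref{eq:lip} below. The heat equation is the continuity equation for the field $-s_t/2$, so $\Phi$ transports $p_T$ to $p_0$. This gives the left side. Along the flow,
$\frac{\dd}{\dd t}\log p_t(y_t)=\frac12\nabla\cdot s_t(y_t)=(\tr B_t(y_t)-d)/(2t)$, which gives the right side.
\end{proof}

For large $T$, the factor $p_T^\gamma$ is nearly Gaussian. The other factor varies by a ratio of at most $e^{\delta\Omega(p_0)/2}$.

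\begin{theorem}[Reweighting upper bounds]
\label{thm:upper}
Let $p_0$ be $\kappa$-regular. Using only evaluations of the scores $s_t$, $t\ge0$, one can sample $q_\gamma$ within total variation $0.1$ with
\begin{enumerate}
\item[(a)] $\kappa^{C(1+\delta d)}$ queries in general;
\item[(b)] $\kappa^Ce^{\delta\Omega/2}$ queries, if $B_t\preceq2I$ everywhere and $\Omega(p_0)\le\Omega$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The two theorems together determine the complexity.

\begin{corollary}[Optimal exponents]
\label{cor:tight}
Let $d\ge2$ and $\kappa\ge d^{100}$. The minimax number of exact queries needed to sample $q_\gamma$ within total variation $0.1$ is
\begin{enumerate}
\item[(a)] $\kappa^{\Theta(\delta d)}$ over all $\kappa$-regular densities, if $\delta d\ge C$;
\item[(b)] $\exp(\Theta(\delta\Omega))$ over those with $B_t\preceq2I$ and $\Omega(p_0)\le\Omega$, if $C\delta^{-1}\log\kappa\le\Omega\le d\log\kappa$.
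\end{enumerate}
\end{corollary}

\begin{proof}
Only the lower bound in (b) needs an argument. Apply Theorem~\ref{thm:lower} in dimension $d'=\lfloor\Omega/(5\log\kappa)\rfloor$, with $\eps=1$ and with $\kappa/2$ in place of $\kappa$. By \eqref{eq:lip} and the Gaussian geometry, the oscillation of $\tr B_t$ is at most $d'\min(4\kappa t,2,2\kappa/t)$. Hence $\Omega(p_0)\le5d'\log\kappa\le\Omega$. Append $d-d'$ independent standard Gaussian coordinates. This preserves $\Omega(p_0)$ and $B_t\preceq2I$, and the product is $\kappa$-regular by Cauchy--Schwarz. One query to $p_0$ simulates one query to the product.
\end{proof}

\subsection{Regimes of tractability}

There are two sharp boundaries. In temperature, the worst-case cost is polynomial in $\kappa$ if and only if $\delta=O(1/d)$. In posterior covariance, the boundary is at $B_t\preceq I$. That condition is equivalent to log-concavity of $p_0$, in which case $q_\gamma$ is log-concave and standard polynomial-time samplers apply \citep{lovasz2007}. Relaxing it to $B_t\preceq(1+\eps)I$, for any fixed $\eps>0$, already gives the full exponent of Corollary~\ref{cor:tight}(a).

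\section{Applications: Tempered Scores, Guidance, and Explicit Models}
\label{sec:apps}

The obstruction is present in a single evaluation of the tempered noisy score. It also applies to the geometric extrapolation between two models that motivates guidance. Write $\varphi_S$ for the density of $\mathcal N(0,S)$, with $\varphi_t=\varphi_{tI}$, and put $q_{\gamma,t}=q_\gamma*\varphi_t$.

\begin{corollary}[Tempered scores and guidance]
\label{cor:apps}
Keep the hypotheses, query budget and class of densities of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(a)] There is an explicit $t>0$ such that every estimator $\widehat s$, given $X\sim q_{\gamma,t}$, satisfies
$\sqrt t\,|\widehat s-\nabla\log q_{\gamma,t}(X)|\ge10^{-4}$ with probability at least $0.99$ on some $p_0$ in the class.
\item[(b)] Theorem~\ref{thm:lower} also holds for the target proportional to $p_0^\gamma\varphi_\Sigma^{1-\gamma}$.
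\end{enumerate}
\end{corollary}

In particular, no correction formula that can be evaluated within the budget is uniformly accurate at finite temperature strength.

An algorithm could also inspect the code of the model. The same construction shows that the problem stays hard in this setting.

\begin{theorem}[Explicit models]
\label{thm:np}
Fix a positive rational $\gamma\neq1$, a number $\eps\in(0,1]$ and an integer $k\ge1$. Let $\kappa=d^{100k}$. Consider $\kappa$-regular densities with $\eps$-Gaussian geometry, presented by a polynomial-time program that, at rational inputs, computes
\begin{enumerate}
\item[(i)] $\log p_0(y)$, up to a fixed additive constant, within $2^{-d}$;
\item[(ii)] $s_t(y)$ within $d^{-k}/\sqrt t$, for all $t>0$ and $y$.
\end{enumerate}
If a randomized polynomial-time algorithm samples $q_\gamma$ within total variation $1/2$ from every such program, then $\mathrm{NP}=\mathrm{RP}$.
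\end{theorem}

Both results are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

A perfect diffusion model for $p_0$ does not provide an efficient sampler for $p_0^\gamma$. The worst-case cost is exponential in $|\gamma-1|\,d\log\kappa$, even when every posterior covariance is nearly that of a Gaussian. Under a covariance bound, the integrated oscillation of $\tr B_t$ gives the correct exponent, and reweighting the probability flow attains it.

These are worst-case results. The hard densities have structure at polynomially small scales, and we make no claim that trained image models resemble them. We have not optimized the requirement $\kappa\ge d^{100}$, and we do not prove an upper bound matching the factor $\eps^2$. The rank argument uses isotropic forward noise. Whether models trained with many noise covariances can be tempered more cheaply remains open.

\appendix

\section{Standard Identities and Parameters}
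\label{app:notation}

If $p_0$ is $\kappa$-regular and $t\le1/(2\kappa)$, the posterior potential has Hessian between $(t^{-1}-\kappa)I$ and $(t^{-1}+\kappa)I$. The Cram\'er--Rao and Brascamp--Lieb inequalities give $(1+\kappa t)^{-1}I\preceq B_t\preceq(1-\kappa t)^{-1}I$. If also $B_t\preceq2I$ for all $t$, then \eqref{eq:B} yields
\begin{equation}
\|\nabla s_t(y)\|\le\min(2\kappa,1/t).
\label{eq:lip}
\end{equation}

For a positive bounded function $F$, the law proportional to $\varphi_1(w)F(\mu+S^{1/2}w)$ has
\begin{equation}
\text{mean }S^{1/2}\nabla\log(F*\varphi_S)(\mu),\qquad
\text{covariance }I+S^{1/2}\nabla^2\log(F*\varphi_S)(\mu)S^{1/2}.
\label{eq:tweedie}
\end{equation}

\paragraph{Parameters for the lower bound.}
Choose a prime $L\in[\kappa^{1/80}/2,\kappa^{1/80}]$. For small constants $\eta_0$ and $c_0$, chosen in that order, set
\begin{gather*}
\eta=\eta_0\eps,\qquad m=2\lfloor c_0\eps^2\delta d\rfloor,\qquad r=\lfloor d/m\rfloor-1,\qquad K=rm/2,\qquad J=\lfloor\log_3L\rfloor,\\
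R=L^{21},\qquad W=L^{25},\qquad \omega=L^{34},\qquad t_0=L^{-66}.
\end{gather*}
The constant $C$ in Theorem~\ref{thm:lower} is chosen last, so $m$, $d$ and $L$ exceed any constant we need. We have
\begin{equation*}
m\le d/4,\qquad d\le\kappa^{1/100}\le L,\qquad \eps\ge L^{-1/2},\qquad
\tfrac18d\log L\le KJ\le\tfrac12d\log L .
\end{equation*}
We repeatedly use two consequences. First, $L^{O(d)}\le e^{L^2/100}$. Second, a standard Gaussian vector in $\R^d$ has norm above $L$ with probability at most $2^{d/2}e^{-L^2/4}$. This event therefore stays negligible, also for second and exponential moments, after any reweighting by factors $L^{O(d)}$.

\section{The Hard Densities}
\label{app:hard}

Write $y=(x,z)$ with $z\in\R^m$. The vector $x$ consists of blocks $x_1,\dots,x_r\in\R^m$ and fewer than $m$ leftover coordinates. Let $\Sigma=\diag(I_{d-m},R^2I_m)$. Let $G$ be the $m\times(m/2)$ matrix with entries in $\{0,\dots,L-1\}$ given by $G_{ib}\equiv i^{b-1}\pmod L$. Define $K$ phases and a Riesz product by
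\begin{equation*}
\theta_{ab}(y)=\omega x_{ab}+2\sum_{i=1}^mG_{ib}x_{ai}z_i\quad(a\le r,\ b\le m/2),
\qquad
\mathcal R_\lambda(\theta)=\prod_{j=0}^{J-1}\bigl(1+\lambda\cos(3^j\theta)\bigr).
\end{equation*}
A \emph{profile} is a $C^2$ function $\chi:\R^d\to[0,1]$ with $|\nabla\chi|\le1$ and $\|\nabla^2\chi\|\le1$. With $\chi_\infty(y)=e^{-|y|^2/(2W^2)}$, put
\begin{equation*}
F_\chi(y)=\prod_{a,b}\mathcal R_{\lambda(y)}(\theta_{ab}(y)),\qquad
\lambda=\begin{cases}\eta\chi_\infty\chi,&\gamma>1,\\ \eta\chi_\infty(1-\chi),&\gamma<1.\end{cases}
\end{equation*}
Then $L^{-d}\le F_\chi\le L^d$. Our densities have the form
\begin{equation}
p_0\propto\varphi_\Sigma\,(F_\chi+f),\qquad \|f\|_{C^2}\le L^{-2d},
\label{eq:family}
\end{equation}
where $\|\cdot\|_{C^2}$ sums the supremum norms of all partial derivatives of order at most two. For $u\in\R^m$, write $\bar u=(0,u)$ and $\chi_u(y)=e^{-|y-\bar u|^2/(2L^4)}$.

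\subsection{One coordinate}

Let $M_\beta(\lambda)$ be the average of $\mathcal R_\lambda^\beta$ over a period.

\begin{lemma}
\label{lem:riesz}
Let $0\le\lambda\le\eta_0$.
\begin{enumerate}
\item[(a)] For all $\theta$ and $v\ge0$, the law on $\R$ proportional to $\varphi_1(w)\mathcal R_\lambda(\theta+vw)$ has variance $1+O(\lambda)$.
\item[(b)] $M_1(\lambda)=1$, and $(\gamma-1)^{-1}\log M_\gamma(\lambda)\ge c\lambda^2J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h(w)$ be the product of the factors with $3^jv\le1$, normalized so that $h(0)=1$. Then $|h'/h|\le3\lambda$. For $i=0,1,2$, it follows that $\int w^i\varphi_1h=\int w^i\varphi_1+O(\lambda)$ and $\|(w^i\varphi_1h)'\|_{L^1}=O(1)$.

Expand the remaining factors, with indices $j\ge j_0$, in complex exponentials. The constant term is $1$. The terms whose largest index is $j_0+k$ have total coefficient modulus at most $\lambda(1+\lambda)^k$. Their frequencies in $w$ have modulus at least $3^{j_0+k}v/2\ge3^k/2$. One integration by parts bounds their contribution to each of the three moments by $O(\lambda\sum_k(1+\lambda)^k3^{-k})=O(\lambda)$.

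(b) If $\sum_jn_j3^j=0$ with integers $|n_j|\le2$, reduction modulo $3$ shows successively that all $n_j$ vanish. Thus, for a trigonometric polynomial $P$ of degree at most two, the average of $\prod_jP(3^j\theta)$ is the $J$th power of the average of $P$. This gives $M_1=1$. Since $\sqrt{1+s}\le1+s/2-s^2/16$ for $|s|\le1/2$, it also gives $M_{1/2}\le(1-\lambda^2/32)^J$. The function $\beta\mapsto\log M_\beta$ is convex and vanishes at $0$ and $1$. Hence $(\gamma-1)^{-1}\log M_\gamma\ge\min(\gamma,1)\lambda^2J/16$.
\end{proof}

\subsection{Posterior geometry}

Fix a profile and write $F=F_\chi$. For $\mu\in\R^d$, define the \emph{frozen} function $F^\mu$ by evaluating $\lambda$ and the bilinear parts of the phases at $\mu$. Only the terms $\omega x_{ab}$ remain variable, so $F^\mu$ is a product over coordinates.

\begin{lemma}
\label{lem:freeze}
Uniformly in $\mu$, the following hold.
\begin{enumerate}
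\item[(a)] For $\beta\in[1/\Gamma,\Gamma]$, we have $(F^\beta*\varphi_{t_0})(\mu)=(1+O(L^{-2}))M_\beta(\lambda(\mu))^K$.
\item[(b)] Let $S\succ0$ be diagonal, with $S\preceq4t_0I$ or $S\succeq2t_0I$. The law proportional to $\varphi_1(w)F(\mu+S^{1/2}w)$ has covariance $I+O(\eta+1/L)$ in operator norm. In the first case, its mean changes by $O(1/L)$ when $F$ is replaced by $F^\mu$. In the second case, its mean is $O(1/L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\partial_\theta\log\mathcal R_\lambda|\le\lambda L$ and $|\partial_\lambda\log\mathcal R_\lambda|\le2J$. The bilinear part of a phase has gradient at most $2L|y|$. Also $\lambda(y)|y|\le W$ and $|\nabla\lambda|\le1$. Thus $\mu\mapsto\log F^\mu(y)$ has Lipschitz constant at most $K(2J+2L^2W)\le L^{29}$. Since $F(y)=F^y(y)$,
\begin{equation}
F(\mu+S^{1/2}w)=(1+O(L^{-3}))\,F^\mu(\mu+S^{1/2}w)
\qquad\text{if }S\preceq4t_0I,\ |w|\le L .
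\label{eq:freeze}
\end{equation}
The region $|w|>L$ is negligible by Appendix~\ref{app:notation}.

For (a), take $S=t_0I$. The frozen phases are independent Gaussians with standard deviation $\omega\sqrt{t_0}=L$. Modulo $2\pi$, each has density $1+O(e^{-L^2/2})$ relative to the uniform law. This proves (a).

For (b), first let $S\preceq4t_0I$. The frozen law is a product, with covariance $I+O(\eta)$ by Lemma~\ref{lem:riesz}(a). By \eqref{eq:freeze}, the two laws restricted to $|w|\le L$ are $O(L^{-3})$ apart in total variation. Their means and covariances therefore differ by $O(1/L)$.

Now let $S\succeq2t_0I$, and put $S'=S-t_0I\succeq S/2$. By (a), $\widetilde F=F*\varphi_{t_0}=1+O(L^{-2})$. The law associated with $(\widetilde F,S')$ has density $1+O(L^{-2})$ relative to $\varphi_1$. Its mean is thus $O(L^{-2})$ and its covariance is $I+O(L^{-2})$. Since $\widetilde F*\varphi_{S'}=F*\varphi_S$, formula \eqref{eq:tweedie} transfers both bounds to $(F,S)$.
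\end{proof}

\begin{lemma}
\label{lem:regular}
Every density \eqref{eq:family} is $\kappa$-regular and has $\eps$-Gaussian geometry relative to $\Sigma$.
\end{lemma}

\begin{proof}
The posterior at $(t,y)$ is proportional to $\varphi_S(\cdot-\mu)(F+f)$, where
\begin{equation}
S=t\Sigma(\Sigma+tI)^{-1},\qquad\mu=\Sigma(\Sigma+tI)^{-1}y .
\label{eq:posterior}
\end{equation}
If $t\le4t_0$ then $S\preceq4t_0I$, and otherwise $S\succeq2t_0I$. So Lemma~\ref{lem:freeze}(b) applies. The factor $1+f/F=1+O(L^{-d})$ changes every variance by a factor $1+O(L^{-d})$. This gives the Gaussian geometry when $\eta_0$ is small.

The envelope $\chi_\infty$ gives $|\nabla\lambda||y|=O(W)$ and $\lambda|y|^2=O(W^2)$. Hence each function $\lambda\cos(3^j\theta_{ab})$ has gradient $O(L\omega)$ and Hessian $O(L^2\omega^2)$. Summing over $KJ\le L^2$ factors, $|\nabla\log F|=O(L^{37})$ and $\|\nabla^2\log F\|=O(L^{72})$. The Hessian of $\log(1+f/F)$ is $O(L^{74-d})$. Therefore $\|\nabla^2\log p_0\|\le L^{80}\le\kappa$. Finally, $p_0\le L^{O(d)}\varphi_\Sigma$, so $\E e^{|X_0|/\kappa}\le e^{RL/\kappa}+o(1)\le2$.
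\end{proof}

\subsection{Concentration of the tempered law}

\begin{lemma}
\label{lem:conc}
Let $\mathcal U$ be a nonempty set of at most $2^m$ points of $\R^m$, with norms at most $2R\sqrt m$ and mutual distances at least $R$. Then $\chi=1-\prod_{u\in\mathcal U}(1-\chi_u)$ is a profile. If $\beta\in[1/\Gamma,\Gamma]$, $f$ is as in \eqref{eq:family}, and $Y$ has density proportional to $\varphi_\Sigma^\beta(F_\chi+f)^\gamma$, then
\begin{equation*}
\E\,\dist(Y,\{0\}\times\mathcal U)^2\le L^7 .
\end{equation*}
\end{lemma}

\begin{proof}
At any point, all centers but one are at distance at least $R/2$, and their bumps are negligible in $C^2$. The remaining bump has gradient and Hessian at most $L^{-2}$. So $\chi$ is a profile.

Removing $f$ changes the density of $Y$ by at most a factor $2$, so assume $f=0$. Let $\varphi'=\varphi_{\Sigma/\beta-t_0I}$. Write $Y=Y'+\sqrt{t_0}\,w$, where $(Y',w)$ has density proportional to $\varphi'(y')\varphi_1(w)F(y'+\sqrt{t_0}w)^\gamma$. Then $\E|w|^2\le L^2+1$. By Lemma~\ref{lem:freeze}(a), $Y'$ has density proportional to
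\begin{equation*}
(1+O(L^{-2}))\,\varphi'(y)M(y),\qquad M(y)=M_\gamma(\lambda(y))^K .
\end{equation*}
As a function of $\lambda$, $\log M$ has Lipschitz constant at most $2\Gamma KJ\le L^2$.

Let $M_{\rm in}$ and $M_{\rm out}$ be the values of $M$ for $\chi=1$ and $\chi=0$, both with $\chi_\infty=1$. For either sign of $\gamma-1$, Lemma~\ref{lem:riesz}(b) gives
\begin{equation*}
M_{\rm in}/M_{\rm out}=\exp\bigl(K|\log M_\gamma(\eta)|\bigr)\ge\exp(c\delta\eta^2KJ)\ge R^{3m},
\end{equation*}
provided $c_0$ is small. On the ball $|y|\le L^2R$ we have $1-\chi_\infty\le L^{-4}$.

Fix $u\in\mathcal U$. The set $\{|x|^2\le2\Gamma d,\ |z-u|_\infty\le1\}$ has $\varphi'$-measure at least $\frac12(c/R)^m\ge R^{-2m}$. On it, $1-\chi=O(L^{-3})$, so $M\ge M_{\rm in}/2$.

At points of the ball farther than $L^3$ from every center, $\chi\le2^me^{-L^2/2}$, so $M\le2M_{\rm out}$. These points have probability $O(R^{-m})$ under $Y'$ and contribute $o(1)$ to the mean squared distance. Points outside the ball contribute at most $L^{O(d)}e^{-cL^4}$. The mean squared distance is therefore at most $L^6+1$ for $Y'$, and $O(L^6)$ for $Y$.
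\end{proof}

\section{Why Exact Queries Miss the Hidden Region}
\label{app:invisible}

Let $F_u$ and $F_\varnothing$ denote $F_\chi$ for $\chi=\chi_u$ and $\chi=0$. The signal to be hidden is $\Delta_u=F_u-F_\varnothing$.

\paragraph{A space of perturbations.}
Let $h_{\mathbf k}$, $\mathbf k\in\mathbb Z_{\ge0}^d$, be the $L^2$-normalized Hermite functions. Let $H$ be the real Hilbert space with orthonormal basis $e_{\mathbf k}=h_{\mathbf k}\prod_i(1+k_i)^{-3}$. Equivalently,
\begin{equation}
\|g\|_H=\Bigl\|\prod_{i=1}^d\Bigl(\frac{1+y_i^2-\partial_i^2}{2}\Bigr)^{3}g\Bigr\|_{L^2},
\label{eq:Hnorm}
\end{equation}
and we use this formula for complex $g$ as well. One-dimensional Hermite functions are bounded by $1$. By the ladder relations, the first two derivatives of the $k$th one are $O(1+k)$. Hence
\begin{equation}
\sum_{\mathbf k}\|e_{\mathbf k}\|_{C^2}\le C^d .
\label{eq:summable}
\end{equation}

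If $p_0\propto\varphi_\Sigma g$, an exact query at $(t,y)$ is determined by the linear functionals
\begin{equation}
g\mapsto\int\varphi_\Sigma g,\qquad
g\mapsto\partial^{\mathbf j}\bigl((\varphi_\Sigma g)*\varphi_t\bigr)(y)\quad(|\mathbf j|\le2),
\label{eq:functionals}
\end{equation}
with no convolution when $t=0$. They are continuous in the $C^2$ norm, and hence on $H$.

\begin{proposition}[A typical location is invisible]
\label{prop:invisible}
Let $V\subset H^*$ be spanned by the functionals of at most $L^m$ fixed queries. If $u\sim\mathcal N(0,R^2I_m)$, then with probability at least $1-1/m$,
\begin{equation*}
\sup\bigl\{|\ell(\Delta_u)|:\ \ell\in V,\ \|\ell\|\le1\bigr\}\le L^{-4d}.
\end{equation*}
\end{proposition}

The supremum is over the whole unit ball of $V$, so the queries may be arbitrarily close to linearly dependent.

\begin{proof}
\textbf{Modes.}
A \emph{block frequency} is a vector $n\in\mathbb Z^{m/2}$ with entries of modulus at most $(3^J-1)/2$. There are at most $L^{m/2}$ of them. Put $A_n=2\diag(Gn)$, so that $\|A_n\|\le L^3$, and identify $n$ with $(n,0)\in\R^m$. A \emph{mode at $u$} is a function
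\begin{equation*}
g(y)=\chi_\infty(y)^k\chi_u(y)^{k'}\exp\Bigl(\ii\sum_{a=1}^r\langle x_a,\omega n_a+A_{n_a}z\rangle\Bigr),
\qquad1\le k'\le k\le KJ,
\end{equation*}
where the block frequencies $n_a$ are not all zero.

Expand the cosines in $F_u$ and $F_\varnothing$, and then the powers of $\lambda$. The terms without $\chi_u$ cancel. By uniqueness of balanced ternary expansions, every remaining term has a nonzero frequency. Thus $\Delta_u$ is a combination of modes at $u$, with total coefficient modulus at most $(1+2\eta)^{KJ}\le L^d$.

Fix a block $a$ and a block frequency $n\ne0$. Call $u$ \emph{exposed} if $|u|\le2R\sqrt m$ and $|\ell(g)|>L^{-5d}$ for some $\ell$ in the unit ball of $V$ and some mode $g$ at $u$ with $n_a=n$. Put $D=L^{m+3}$. We will prove
\begin{equation}
\Pr(u\text{ is exposed})\le(2D+1)L^{-7m/2}.
\label{eq:exposed}
\end{equation}
A union bound over $(a,n)$ then costs at most $3L^{4-2m}$. Chebyshev's inequality gives $\Pr(|u|>2R\sqrt m)\le2/(9m)$. Outside these events $|\ell(\Delta_u)|\le L^dL^{-5d}$, as required.

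\textbf{A subspace on which $A_n$ is a scaled isometry.}
Modulo $L$, the entries of $Gn$ are the values at $1,\dots,m$ of a nonzero polynomial of degree below $m/2$. So fewer than $m/2$ of them vanish. Sort the diagonal entries of $A_n$ by modulus, and let $\sigma$ be the $(m/2)$th smallest modulus. Then $2\le\sigma\le L^3$.

Pair each coordinate in the lower half with one in the upper half. The plane of each pair contains a unit vector $v$ with $|A_nv|=\sigma$. These vectors have disjoint supports, so they span a subspace $U\subset\R^m$ of dimension $m/2$ on which $|A_nv|=\sigma|v|$.

For $v\in U$, let $\iota(v)\in\mathbb C^d$ have $z$-block $\sigma v$, $x_a$-block $\ii A_nv$, and zeros elsewhere. For the complex \emph{bilinear} dot product,
\begin{equation}
\iota(v)\cdot\iota(v)=\sigma^2|v|^2-|A_nv|^2=0 .
\label{eq:null}
\end{equation}

\textbf{Wave packets and their responses.}
Let $\tau=\sigma+R^{-2}$ and $P=\tau I-\Sigma^{-1}$. Then $I\preceq P\preceq L^3I$, and $P=\sigma I$ on the $z$-block. For $\alpha\in\mathbb C^d$ define
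\begin{equation*}
E_\alpha(y)=e^{-y\cdot Py/2+\alpha\cdot y},\qquad
\nu(\alpha)=\tfrac12\re\alpha\cdot P^{-1}\re\alpha,\qquad
\psi_\alpha=e^{-\nu(\alpha)}E_\alpha .
\end{equation*}
The packet $\psi_\alpha$ has height one, center $P^{-1}\re\alpha$ and frequency $\im\alpha$. It factors over coordinates, so \eqref{eq:Hnorm} gives
\begin{equation}
\|\psi_\alpha\|_H\le(L+|\alpha|)^{Cd};\qquad\text{in particular }\|\psi_\alpha\|_H\le e^{L^2}\text{ if }|\alpha|\le L^{40}.
\label{eq:packetnorm}
\end{equation}

The product $\varphi_\Sigma E_\alpha$ is a constant multiple of $e^{-\tau|y|^2/2+\alpha\cdot y}$. By Gaussian integration, each functional \eqref{eq:functionals} therefore maps $E_\alpha$ to
\begin{equation*}
(\text{a polynomial of degree at most two in }\alpha)\times\exp(\varsigma\,\alpha\cdot\alpha+\beta\cdot\alpha).
\end{equation*}
For a query at $(t,y)$, we have $\varsigma=t/(2+2\tau t)$ and $\beta=y/(1+\tau t)$. For the total mass, $\varsigma=1/(2\tau)$ and $\beta=0$. In particular, $\ell(E_\alpha)$ is entire in $\alpha$.

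Fix $\alpha^\circ\in\mathbb C^d$. Let $\mathcal E(\alpha^\circ)$ be the span of the functions
\begin{equation*}
v\in U\ \mapsto\ (\text{a polynomial of degree at most two in }v)\times\exp\bigl((2\varsigma\alpha^\circ+\beta)\cdot\iota(v)\bigr),
\end{equation*}
over the at most $L^m+1$ pairs $(\varsigma,\beta)$. This space is translation invariant, and its dimension is at most $D$. If $\alpha'$ vanishes on the blocks $x_a$ and $z$, then $\alpha'\cdot\iota(v)=0$. Together with \eqref{eq:null}, this shows that
\begin{equation}
\bigl(v\mapsto\ell(E_{\alpha^\circ+\alpha'+\iota(v)})\bigr)\in\mathcal E(\alpha^\circ)
\qquad\text{for all such }\alpha'\text{ and all }\ell\in V .
\label{eq:space}
\end{equation}

\textbf{From a mode to a nearby packet.}
Let $u$ be exposed, with witnesses $\ell$ and $g$. Let $\alpha_g$ have $z$-block $\sigma u$, blocks $\ii(\omega n_b+A_{n_b}u)$ for $b\le r$, and zero leftover coordinates. Then $|\alpha_g|\le L^{37}$, and
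\begin{equation*}
g(\bar u+y)=g(\bar u)\exp\bigl(\ii\,\im\alpha_g\cdot y-\tfrac12y\cdot\Lambda y+b_0\cdot y\bigr).
\end{equation*}
Here $|g(\bar u)|\le1$, and $b_0=-k\bar u/W^2$ has norm at most $L^{-11}$. The matrix $\Lambda$ is complex symmetric, with $\re\Lambda\succeq L^{-4}I$ and $\|\Lambda\|\le L^4$. Hence $\|\Lambda^{-1}\|\le L^4$ and
$\re(\Lambda^{-1})=\Lambda^{-1}(\re\Lambda)(\Lambda^{-1})^*\succeq L^{-12}I$. The formula for the Fourier transform of a Gaussian now gives
\begin{equation*}
|g(\bar u+y)|\le3e^{-|y|^2/(4L^4)},\qquad
|\widehat g(\im\alpha_g+w)|\le L^{O(d)}e^{-|w|^2/(4L^{12})}.
\end{equation*}
Bound the $L^2$ inner product of $g$ with a packet by the integral of the product of their moduli, once in space and once in frequency. The geometric mean of the two bounds, with $P\preceq L^3I$, gives
\begin{equation*}
|\langle g,\psi_\alpha\rangle_{L^2}|\le L^{O(d)}\exp\bigl(-|\alpha-\alpha_g|^2/L^{19}\bigr).
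\end{equation*}

We use the Gaussian resolution of the identity \citep{folland1989},
\begin{equation*}
g=c_P\int_{\mathbb C^d}\langle g,\psi_\alpha\rangle_{L^2}\,\psi_\alpha\,\dd\alpha,
\qquad c_P=(2\pi)^{-d}\pi^{-d/2}(\det P)^{-1/2}\le1 .
\end{equation*}
By \eqref{eq:packetnorm}, the integral converges in $H$, and the part with $|\alpha-\alpha_g|>L^{11}$ has norm at most $L^{O(d)}e^{-L^3/2}$. The coefficients in the remaining part have total modulus $L^{O(d)}$. Since $|\ell(g)|>L^{-5d}$, there is an $\alpha^*$ with
\begin{equation*}
|\alpha^*-\alpha_g|\le L^{11},\qquad|\ell(\psi_{\alpha^*})|\ge e^{-L^2}.
\end{equation*}

\textbf{A common offset.}
The offset $\alpha^*-\alpha_g$ depends on $u$, while \eqref{eq:space} requires a single $\alpha^\circ$. Let $\zeta\in\mathbb C^d$ have independent $\mathcal N(0,L^{24})$ real and imaginary parts. Its law is invariant under multiplication by unit complex numbers. Jensen's inequality for entire functions, applied on complex lines through $\alpha^*$, gives
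$\E\log|\ell(E_{\alpha^*+\zeta})|\ge\log|\ell(E_{\alpha^*})|$. Also $\E\,\nu(\alpha^*+\zeta)\le\nu(\alpha^*)+L^{25}/2$. Therefore
\begin{equation*}
\E\log|\ell(\psi_{\alpha^*+\zeta})|\ge-L^2-L^{25}/2 .
\end{equation*}
By \eqref{eq:packetnorm}, the positive part of this logarithm has mean at most $L^2$. Its negative part thus has mean at most $L^{25}$, and exceeds $L^{26}$ with probability at most $1/L$. The laws of $\alpha^*+\zeta$ and $\alpha_g+\zeta$ are within $1/L$ in total variation. Finally, $\Pr(|\zeta|>L^{13})\le2/L$. So, with probability at least $1/2$,
\begin{equation}
|\zeta|\le L^{13}\qquad\text{and}\qquad|\ell(\psi_{\alpha_g+\zeta})|\ge e^{-L^{26}}.
\label{eq:common}
\end{equation}

\textbf{The rank bound.}
Suppose that a coset $u_0+U$ contains $2D+2$ exposed points at mutual distances at least $L^{14}$. By averaging, one value of $\zeta$ satisfies \eqref{eq:common} for $D+1$ of them. Call these points $u_i=u_0+v_i$, and their witnesses $\ell_i,g_i$. All the $g_i$ have frequency $n$ in block $a$. Hence
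\begin{equation*}
\alpha_{g_i}+\zeta=\alpha^\circ+\alpha_i'+\iota(v_i)
\end{equation*}
for a common $\alpha^\circ$ and vectors $\alpha_i'$ that vanish on the blocks $x_a$ and $z$. Define the midpoints and the square matrix
\begin{equation*}
\alpha_{ij}=\alpha^\circ+\alpha_i'+\iota\Bigl(\frac{v_i+v_j}{2}\Bigr),\qquad
N_{ij}=\ell_i(\psi_{\alpha_{ij}})\,e^{-\sigma|v_i-v_j|^2/8}.
\end{equation*}
By \eqref{eq:common}, $|N_{ii}|\ge e^{-L^{26}}$. Since $|\alpha_{ij}|\le L^{40}$, \eqref{eq:packetnorm} gives $|N_{ij}|\le e^{L^2-L^{28}/4}$ for $i\ne j$. As $D\le e^{L^2}$, the matrix is strictly diagonally dominant. Its rank is $D+1$.

On the other hand, write the $z$-block of $\re\alpha_{ii}$ as $\sigma w_i$, so that $w_i-w_j=v_i-v_j$. The real part of $\iota$ lies in the $z$-block, so the contribution $\nu_i$ of the $x$-coordinates to $\nu(\alpha_{ij})$ does not depend on $j$. The parallelogram law gives
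\begin{equation*}
\nu(\alpha_{ij})+\frac\sigma8|v_i-v_j|^2
=\nu_i+\frac\sigma8|w_i+w_j|^2+\frac\sigma8|w_i-w_j|^2
=\nu_i+\frac\sigma4|w_i|^2+\frac\sigma4|w_j|^2 .
\end{equation*}
Thus $N$ is obtained from $(\ell_i(E_{\alpha_{ij}}))_{ij}$ by scaling rows and columns. By \eqref{eq:space} and translation invariance, each row of the latter matrix lists the values at the points $v_j/2$ of a function in $\mathcal E(\alpha^\circ)$. Its rank is at most $D$, a contradiction.

The exposed points in any coset of $U$ are therefore covered by $2D+1$ balls of radius $L^{14}$. Given its coset, $u$ is Gaussian with variance $R^2$ in each of $m/2$ directions. Each ball has conditional probability at most $(L^{14}/R)^{m/2}=L^{-7m/2}$. This proves \eqref{eq:exposed}.
\end{proof}

\section{Proof of the Lower Bound and Its Consequences}
\label{app:lower}

\begin{proposition}[Adaptive queries cannot locate the region]
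\label{prop:locate}
For every algorithm that makes at most $L^m$ exact queries and outputs $\widehat Y\in\R^d$, there is a density \eqref{eq:family}, with $\chi=\chi_u$ and $|u|\le2R\sqrt m$, on which
\begin{equation*}
\Pr\bigl(|\widehat Y-\bar u|\le R\sqrt m/2\bigr)\le0.005 .
\end{equation*}
\end{proposition}

\begin{proof}
Draw $u\sim\mathcal N(0,R^2I_m)$. Independently, draw $\xi=\sum_{\mathbf k}\xi_{\mathbf k}e_{\mathbf k}$ with independent standard Gaussian coefficients. By \eqref{eq:summable}, $\E\|\xi\|_{C^2}\le C^d$. The variables $\ell(\xi)$ are jointly Gaussian, with covariance given by the inner product of $H^*$.

Give the algorithm the values of the functionals \eqref{eq:functionals} on one of two functions:
\begin{equation*}
F_\varnothing+L^{-3d}\xi\quad\text{(null)},\qquad
F_\varnothing+\Delta_u+L^{-3d}\xi\quad\text{(planted)}.
\end{equation*}
On answers that do not come from a valid density, extend the algorithm arbitrarily within its budget. Since $F_\varnothing$ is known, it observes functionals of $\xi$ or of $\xi+L^{3d}\Delta_u$.

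Condition on $u$ and on the algorithm's random seed. Orthonormalize the functionals as they are requested, dropping dependent ones, to get $\ell_1,\ell_2,\dots$. Each $\ell_i$ is determined by the earlier answers. Given those answers, the $i$th observation is $\mathcal N(0,1)$ under the null and $\mathcal N(b_i,1)$ under the planted law, where $b_i=L^{3d}\ell_i(\Delta_u)$.

Stop just before any observation that would make $\sum_ib_i^2$ exceed $L^{-2d}$. By the chain rule, the two laws of the stopped transcript have relative entropy at most $L^{-2d}/2$. By Pinsker's inequality they are within $L^{-d}$ in total variation.

Under the null, the full transcript is independent of $u$. Proposition~\ref{prop:invisible}, applied to its span, shows that stopping has probability at most $1/m$. A Gaussian gives a ball the most mass when the ball is centered at the mean. So the event $|\widehat Y-\bar u|\le R\sqrt m/2$ has null probability at most $\Pr(|u|\le R\sqrt m/2)\le4/m$. Its planted probability is therefore at most $5/m+L^{-d}\le6/m$.

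With probability at least $1/2$, both $|u|\le2R\sqrt m$ and $\|\xi\|_{C^2}\le L^d$. For some such pair $(u,\xi)$, the event has probability at most $12/m\le0.005$ over the random seed. Take $f=L^{-3d}\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $L^m\ge\kappa^{m/100}\ge\kappa^{c\eps^2\delta d}$. Take the density from Proposition~\ref{prop:locate}. It belongs to the required class by Lemma~\ref{lem:regular}. By Lemma~\ref{lem:conc} with $\mathcal U=\{u\}$ and $\beta=\gamma$, the target gives mass at least $1-1/L$ to the ball of radius $L^4$ about $\bar u$. The output lies in that ball with probability at most $0.005$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
For (b), repeat the preceding proof with $\beta=1$.

For (a), let $t=10^6R^2m$. Apply Proposition~\ref{prop:locate} to the algorithm that draws $X\sim\varphi_t$, runs the estimator, and outputs $X+t\widehat s$. On the resulting density, Lemma~\ref{lem:conc} gives $\E|Y|\le3R\sqrt m$ for $Y\sim q_\gamma$. Hence
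$\TV(q_{\gamma,t},\varphi_t)\le\E|Y|/(2\sqrt t)\le0.0015$. For $X\sim q_{\gamma,t}$, the point $X+t\widehat s$ is thus farther than $R\sqrt m/2$ from $\bar u$ with probability at least $0.9935$.

By Tweedie's formula, $X+t\nabla\log q_{\gamma,t}(X)=\E[Y\mid X]$. By Jensen's inequality and Lemma~\ref{lem:conc}, this point is within $L^4$ of $\bar u$ with probability at least $1-1/L$. On both events,
$t|\widehat s-\nabla\log q_{\gamma,t}(X)|\ge R\sqrt m/3\ge10^{-4}\sqrt t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Given a Boolean formula, choose $d$ proportional to its size, and add unused variables so that it has $m$ of them. Take $\eta$ rational. The prime $L$ is polynomial in $d$ and satisfies $L\ge d^{1.25k}/2$. Let $\mathcal U\subset\{-R,R\}^m$ encode the satisfying assignments. Define $\chi$ as in Lemma~\ref{lem:conc}, with $\chi=0$ if $\mathcal U$ is empty. The density $p_0\propto\varphi_\Sigma F_\chi$ is in the class by Lemma~\ref{lem:regular}.

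Every vertex other than $R\operatorname{sign}(z)$ is at distance at least $R$ from $z$. So one evaluation of the formula determines $\chi(y)$ within $2^me^{-R^2/(2L^4)}\le e^{-L^2}$. This gives (i).

For (ii), take $S$ and $\mu$ from \eqref{eq:posterior}. Then $s_t(y)=(\mu+S^{1/2}\bar w-y)/t$, where $\bar w$ is the mean in Lemma~\ref{lem:freeze}(b). If $t>4t_0$, replace $\bar w$ by zero. Otherwise replace it by the frozen mean. Each coordinate of the frozen mean is a ratio of Gaussian integrals of a trigonometric polynomial with at most $L$ terms, and the denominator is at least $2^{-J}\ge1/L$. It is therefore computable in polynomial time. Since $S\preceq tI$, the score error is $O(L^{-1})/\sqrt t\le d^{-k}/\sqrt t$.

If the formula is satisfiable, Lemma~\ref{lem:conc} shows that the sampler returns a point within $L^4$ of $\{0\}\times\mathcal U$ with probability at least $1/2-1/L$. The signs of its $z$-block form a satisfying assignment, which can be checked. Thus SAT is in RP.
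\end{proof}

\section{Proof of the Reweighting Upper Bounds}
\label{app:upper}

We use three elementary facts.

\paragraph{Resampling.}
Let $w=\dd q/\dd\pi$. Draw $n$ independent points from $\pi$ and select one with probability proportional to $w$. By Jensen's inequality, its density relative to $q$ is at least $n/(w+n-1)\ge1-w/n$. The total variation error is therefore at most
\begin{equation}
\E_q\min(1,w/n).
\label{eq:sir}
\end{equation}
The weights are needed only up to a common factor. Relative errors of $0.002$ in them add less than $0.01$ to the error.

\paragraph{Likelihoods.}
A Riemann sum of $s_0$ along a segment computes $\log p_0(y)-\log p_0(0)$ within $10^{-4}/\Gamma$, using $O(1+\kappa|y|^2)$ queries.

\paragraph{Small noise.}
The Hessian bound and $\E s_0(X_0)=0$ show that the relative entropy between $p_0$ and its translate by $v$ is at most $\kappa|v|^2/2$. Hence $\TV(p_0,p_t)\le\sqrt{\kappa dt}$. In the same way, $\TV(q_\gamma,q_{\gamma,t})\le\sqrt{\Gamma\kappa dt}$.

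\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Put $\Psi(\beta)=\log\int p_0^\beta$. Integrating the quadratic lower bound on $\log p_0$ about any point gives $\sup p_0\le\kappa^{d/2}$. For $\beta=1/(4\Gamma)$, H\"older's inequality gives
\begin{equation*}
\int p_0^\beta\le\bigl(\E e^{|X_0|/\kappa}\bigr)^\beta\Bigl(\int e^{-\beta|y|/((1-\beta)\kappa)}\dd y\Bigr)^{1-\beta}\le\kappa^{Cd}.
\end{equation*}
Thus $\Psi\le Cd\log\kappa$ at both ends of $[1/(4\Gamma),4\Gamma]$. Since $\Psi$ is convex and $\Psi(1)=0$, we get $|\Psi(\beta)|\le C|\beta-1|d\log\kappa$ on this interval. With $w=q_\gamma/p_0$ and $a=1/(2\Gamma)$,
\begin{equation*}
\E_{q_\gamma}w^a=\exp\bigl(\Psi(\gamma+a(\gamma-1))-(1+a)\Psi(\gamma)\bigr)\le\kappa^{C\delta d}.
\end{equation*}
Since $\min(1,s)\le s^a$, the error \eqref{eq:sir} is at most $0.01$ for some $n\le C\kappa^{C\delta d}$.

It remains to draw the $n$ proposals, each within total variation $0.01/n$ of $p_0$. We recall the stochastic-localization sampler \citep{montanari2023}. Let $Y_s$ be $sX_0$ plus a standard Brownian motion. In its own filtration, $Y$ has drift $\E[X_0\mid Y_s]$, which is a martingale and costs one score query at $t=1/s$. Freeze this drift on a grid of mesh $h$, using zero on the first step. By Girsanov's theorem and orthogonality of martingale increments, the relative entropy error is at most $h\E|X_0|^2/2=O(h\kappa^2)$. The variable $Y_s/s$ has law $p_{1/s}$. By the small-noise bound, $(\kappa n)^{C}$ queries per proposal suffice.

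With probability at least $0.98$, all proposals have norm at most $\kappa\log(200n)$. Their weights then cost polynomially many queries each. Otherwise we return an arbitrary point. The total cost is $\kappa^{C(1+\delta d)}$, and the total error is below $0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Let $T$ be a sufficiently large fixed power of $\kappa$, and let $\rho$ be the normalized density \eqref{eq:flow}. Its exponential factor varies by a ratio of at most $e^{\delta\Omega/2}$. By \eqref{eq:lip}, this ratio is also at most $(\kappa T)^{Cd}$.

Let $\mathcal B$ be the ball $|y|\le T^{3/4}$. The exponential moment bound gives
\begin{align*}
\frac{p_T(y)}{\varphi_T(y)}&=\E\exp\Bigl(\frac{2\langle y,X_0\rangle-|X_0|^2}{2T}\Bigr)=1+O(\kappa T^{-1/4})&&\text{for }y\in\mathcal B,\\
p_T(y)&\le4(2\pi T)^{-d/2}e^{-|y|/\sqrt T}&&\text{for all }y .
\end{align*}
Hence $\rho(\mathcal B^c)\le(\kappa T)^{Cd}e^{-T^{1/4}/(2\Gamma)}\le0.01$.

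Take as proposal $\varphi_{T/\gamma}$ conditioned on $\mathcal B$, and as target $\rho$ conditioned on $\mathcal B$. Their density ratio is at most $2e^{\delta\Omega/2}$. So $n=\lceil200e^{\delta\Omega/2}\rceil$ proposals make \eqref{eq:sir} at most $0.01$. Up to a common factor and a relative error of $0.001$, the weights are
\begin{equation*}
p_0(\Phi(y))^{\gamma-1}\,e^{(\gamma-1)|y|^2/(2T)}.
\end{equation*}

We next check that $\Phi$ can be computed on $\mathcal B$ to any fixed inverse-polynomial accuracy. By \eqref{eq:lip}, both the flow and its Euler discretization amplify errors by at most
\begin{equation*}
\exp\Bigl(\frac12\int_0^T\min(2\kappa,1/t)\,\dd t\Bigr)=\sqrt{2e\kappa T}.
\end{equation*}
Since $\E s_t(X_t)=0$, we have $|s_t(y)|\le\min(2\kappa,1/t)(|y|+\E|X_t|)$. Trajectories from $\mathcal B$, and the scores along them, are thus bounded by $\kappa^C$. For regularity in time, use
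\begin{equation*}
s_{t+h}(y)=\E[s_t(X_t)\mid X_{t+h}=y],\qquad
\Cov(X_t\mid X_{t+h}=y)=hI+h^2\nabla s_{t+h}(y)\preceq2hI .
\end{equation*}
With Tweedie's formula, these give $|s_{t+h}(y)-s_t(y)|\le2\kappa\bigl(h|s_{t+h}(y)|+\sqrt{2dh}\bigr)$. Euler's method with step $h$ therefore has error at most $\kappa^C\sqrt h$.

Each proposal and its weight thus cost $\kappa^C$ queries. Return the computed image of the selected point, plus Gaussian noise of variance $10^{-4}/(\Gamma\kappa d)$. For a small enough inverse-polynomial step, this noise turns the numerical error into total variation at most $0.01$. By the small-noise bound, the noise itself costs another $0.01$. The total error is below $0.1$.
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Temperature sampling.}
The rescaling of \citet{xu2026} and the time shift of \citet{li2026} are exact in Gaussian settings, and \citet{goyal2026} describe the departures from that case. The particle methods of \citet{skreta2025} and \citet{akhound2025} are consistent as the number of particles grows. Theorem~\ref{thm:lower} bounds the total work that such methods need in the worst case. Rescaling the initial noise of a probability flow is used by \citet{penaherrera2026}, and reweighting along such a flow is standard; see \citet{akhound2025}. The cost of importance sampling is studied in general by \citet{chatterjee2018}. Our contribution on the algorithmic side is to express the cost through \eqref{eq:Omega} and to show that the exponent is optimal up to a constant.

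\paragraph{Lower bounds for sampling.}
Exponential lower bounds are known when only the clean density and its gradient can be queried \citep{ge2018,he2025}. They do not carry over to a diffusion oracle, which makes the untempered problem easy. The transfer of mass between modes of different widths is a classical obstruction for parallel and simulated tempering \citep{woodard2009}. Our construction uses the same effect of entropy on tempered mass, while keeping the posterior covariance nearly Gaussian.

\paragraph{Techniques.}
Hiding a planted signal in Gaussian noise is a standard approach to adaptive linear measurements. \citet{meyer2025} use it to prove exponential lower bounds for Kronecker queries, under a conditioning assumption on the algorithm. Riesz products are classical \citep{zygmund1959}, and $G$ generates a Reed--Solomon code. The bound on the rank of a Hankel matrix of an exponential sum goes back to Prony and Sylvester. The new step is to choose position-dependent frequencies so that this rank bound applies to Gaussian kernels of all widths simultaneously.

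\end{document}
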